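\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{How Long Can an Attack on the Transition Kernel Stay Invincible?\\ A Rate-Distortion Regret Bound for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who keeps changing the transition kernel of a Markov decision process (MDP) can prevent a reinforcement learning (RL) agent from learning for exponentially many episodes. Defenses that measure the attack by its distance from one fixed kernel give no guarantee once the attacker alternates between two distant kernels. In this paper, we show that every attack with a short approximate description can be defeated. The attacker adaptively picks an arbitrary kernel and reward function in each of $T$ episodes. Let $D_M$ be the least total distortion with which its kernels can be quantized, in hindsight, to $M$ codewords. For $S$ states, $A$ actions and horizon $H$, we give a defense with regret $(SAHM)^{O(M)}\,\widetilde O(T^{2/3}+D_M)$ against the best history-dependent policy. The defense does not know the codewords, the distortion, or which codeword is in use, and it runs in polynomial time for fixed $M$. To our knowledge, no sublinear bound polynomial in $S$, $A$ and $H$ was known even for adversarial switching between two unknown kernels, with unlimited computation. A matching attack shows that the time needed to defeat $M$ kernels is $(SAH)^{\Theta(M)}$.
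\end{abstract}

\section{Introduction}
RL agents that control vehicles, networks or portfolios often act in an environment that an opponent can influence. Attacks on the transition kernel are especially hard to defend against, because they change both what the agent sees and where it is able to explore. A basic question for the security of RL is which of these attacks succeed against every defense.

Lu, Lai and Xu \cite{lu} approached this question through information theory. Their attacker randomizes among a finite set of kernels, and Fano's inequality shows that the victim must lose reward because it cannot tell which kernel it faces. Their victim is given the kernels and their joint distribution. They leave open the design of convergent planning and learning algorithms under random kernels.

However, a real attacker need not publish its kernels or follow any distribution. Consider a drone that flies a daily route past a jammer with a few operating modes. Each mode changes how the drone responds to its controls. The drone does not know what the modes do or which one is on, and the jammer chooses today's mode after studying all earlier flights. The drone cannot first estimate a model and then plan, since the jammer may change its behavior as soon as the estimation is over. Can such an attacker keep the victim from learning at all? With an unrestricted supply of kernels it can, for a time exponential in the horizon \cite{tian,wang}.

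In this paper, we prove that an attacker with few kernels cannot, even if it may also deviate from them. For every attack, the victim earns as much as if it had been told the empirical distribution of the attack in advance, up to
\[
(SAHM)^{O(M)}\,\widetilde O\big(T^{2/3}+D_M\big).
\]
Here $D_M$ is the distortion of the attack at rate $\log M$ per episode (Theorem \ref{thm:main}). This is a converse to the invincibility of random kernels. In the long run, uncertainty about the current kernel is all that an attacker with $M$ kernels can exploit, and secrecy and adaptivity add nothing (Corollary \ref{cor:value}). An exponent linear in $M$ is necessary (Theorem \ref{thm:lower}).

The defense never estimates the kernels, which need not be identifiable. It maintains linear relations among a small dictionary of policies and audits them in randomly chosen episodes. The attacker can force only a limited number of repairs. Between repairs, the relations hold after a small family of exploration policies, and our main structural result (Theorem \ref{thm:span}) shows that they then hold after every policy.

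\textbf{Related works}: We discuss three lines of work.

(1) \textbf{Adversarial transition kernels.} The unrestricted problem is computationally hard \cite{abbasi} and statistically hard \cite{tian,liuwangjin}. Wang et al.\ \cite{wang} report a minimax regret of order $\sqrt{(SA)^HT}$. Polynomial bounds are known when the kernels stay near one fixed kernel \cite{lykouris,wei,jin}. The closest result is that of Jin et al.\ \cite{jin}, who allow adversarial rewards and obtain regret $\mathrm{poly}(S,A,H)\,\widetilde O(\sqrt T+C^P)$, where $C^P\ge D_1$ is the total distance from one kernel. This corresponds to $M=1$, where their exponent of $T$ is better than ours. For an attacker who alternates between two distant kernels, $C^P$ is linear in $T$ while $D_2=0$. Schlisselberg et al.\ \cite{schlisselberg} instead confine the attack to a few steps of each episode. We allow it at every step.

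(2) \textbf{Random transition kernels.} If the kernel is drawn independently from a fixed distribution in each episode, the model is a latent MDP. Kwon et al.\ proved a lower bound exponential in $M$ \cite{kwon21}, and later a sample complexity that is polynomial for fixed $M$ \cite{kwon24}. We take from \cite{kwon24} the idea of exploring with $O(M)$ spliced policy segments. Their algorithm fits one fixed mixture to the data, and their off-policy lemma assumes coverage of each hidden kernel, which cannot be observed. Under an adaptive attack there is no fixed mixture, so we need a lemma whose hypotheses can be audited online. Theorem \ref{thm:lower} adapts the combination lock of \cite{kwon21} to include the horizon.

(3) \textbf{Tools.} Closing a dictionary under one-step extensions is an idea from automata learning \cite{angluin,beimel}. Induction on the number of mixture components appears in \cite{chenmoitra,kwon24}. We also use barycentric spanners \cite{ak}, dynamic programming on value vectors \cite{sondik}, and online gradient ascent \cite{zinkevich} with infeasible projections \cite{kkl,garber}.

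\section{Problem Formulation}\label{sec:formulation}
We consider an episodic MDP with $S\ge2$ states, $A\ge2$ actions, $H$ steps and a fixed initial state. A kernel $X$ gives a next-state distribution for every step, state and action. A policy may be randomized and may depend on all the states and actions of the current episode. We write $P^\pi_X$ for the law of the trajectory.

\textbf{Attack setting.} Before episode $t\le T$, the attacker picks any kernel $Y_t$ and any rewards $r_t(h,s,a,s')\in[0,1/H]$. It knows the victim's algorithm and everything that happened in earlier episodes, but not the victim's coins for episode $t$. The victim runs a randomized policy $\pi_t$ and observes only its trajectory and the rewards along it. Let $V_t(\pi)\in[0,1]$ be the expected total reward of $\pi$ under $(Y_t,r_t)$.

\textbf{Definition:} (Regret) The regret of the victim is
\[
\Reg_T=\max_\pi\sum_{t=1}^TV_t(\pi)-\sum_{t=1}^TV_t(\pi_t).
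\]
The best policy in hindsight is the Bayes-optimal policy for the empirical distribution of the attack. It too is uncertain about the current kernel. Thus $\Reg_T$ measures the damage beyond the kind of unavoidable loss studied in \cite{lu}. As in \cite{jin,wang}, rewards are counted in the attacked environment.

\textbf{Definition:} (Distortion) Let $\dist(Y,X)=\max_\pi \mathrm{TV}(P^\pi_Y,P^\pi_X)$. The distortion of the attack at rate $\log M$ is
\[
D_M=\min_{X_1,\dots,X_M}\ \sum_{t=1}^T\ \min_{m\le M}\dist(Y_t,X_m).
\]
The codewords $X_m$ are chosen in hindsight, and the rewards do not enter $D_M$.

\textbf{Attack procedures.} We have $D_M=0$ if the attacker switches among $M$ values of a hyper-parameter or among $M$ permutations of the observed states. These are two of the mechanisms used in \cite{lu}. The same holds for an opponent in a Markov game who switches among $M$ Markov policies and whose actions are hidden.

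\textbf{Graph notation.} Replace the choice of an action at $(h,s)$ by a binary tree of \emph{decision nodes} with $A$ leaves. Each leaf is the root of a binary tree of \emph{chance nodes} with $S$ leaves $(h,s,a,s')$. Each of the latter is a decision node with a single edge, to $(h+1,s')$. This gives an acyclic graph with $n\le2S^2AH$ nodes and out-degree at most two. Number the nodes so that the root is $1$ and every edge leads to a larger number. An episode is a path from the root. We write $r_t(v)$ for the reward at $v=(h,s,a,s')$ and put $r_t(v)=0$ at other nodes.

A \emph{move} at a decision node is one outgoing edge. At any other node, the only move is the set of all outgoing edges. A \emph{plan} $\gamma$ at $x$ consists of a move $E$ and a plan $\gamma_e$ at the head of each $e\in E$. The plans at the root are the deterministic policies. Let $\gamma[y]$ be the set of paths from $x$ to $y$ that agree with $\gamma$, and let $\gamma_P$ be the plan that remains after the path $P$.

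For the analysis only, fix codewords $X_m$ and indices $m_t$ that attain $D_M$. For an edge $e$ leaving a chance node, let $k_e\in[0,1]^M$ list its probabilities under $X_1,\dots,X_M$. For other edges, let $k_e$ be the all-ones vector. \emph{Products of vectors in $\R^M$ are coordinatewise.} Put
\[
k_P=\prod_{e\in P}k_e,\qquad \alpha^v(\gamma)=\sum_{P\in\gamma[v]}k_P\in[0,1]^M .
\]
The vector $\alpha^v(\gamma)$ lists the probabilities that $\gamma$ reaches $v$. For a plan at $x$, it equals $\sum_{e\in E}k_e\alpha^v(\gamma_e)$ if $x<v$, the all-ones vector if $x=v$, and zero if $x>v$.

\section{Provable bounds on regret caused by rate-limited attacks}
We measure running time in arithmetic operations, with linear programs counted as solvable in polynomial time. All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
There is a defense that takes only $S,A,H,M,T$ as input, runs in total time $(SAHMT)^{O(M)}$, and has the following property. For every attacker and every $\delta\in(0,1)$, with probability at least $1-\delta$,
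\[
\Reg_T\le (SAHM)^{O(M)}\log^{O(1)}(2T)\,\Big(T^{2/3}\log\frac2\delta+D_M\Big).
\]
\end{theorem}

The proof occupies Sections \ref{sec:audit}--\ref{sec:defense}. We first draw a consequence for budget-constrained attacks. Fix a reward function and kernels $X_1,\dots,X_M$, and let $V^\pi_{X_m}$ be the value of $\pi$ under $X_m$. Suppose that using $X_m$ costs $C_m$ and that the attacker's expected total cost is at most $BT$, where $B\ge\min_mC_m$.

\begin{corollary}\label{cor:value}
Let $V(B)$ be the minimum of $\max_\pi\sum_mw_mV^\pi_{X_m}$ over distributions $w$ with $\sum_mw_mC_m\le B$. An attacker who draws kernels independently can hold every victim to an expected average reward of at most $V(B)$. Conversely, against every adaptive attacker, a victim who knows neither the kernels nor the costs obtains at least
\[
V(B)-(SAHM)^{O(M)}\log^{O(1)}(2T)\,T^{-1/3}.
\]
\end{corollary}
\begin{proof}
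For the first claim, draw from the minimizing $w$. For the second, let $\hat w$ be the empirical distribution of the kernels used. Then $\E\hat w$ meets the budget constraint, and convexity gives $\E\max_\pi\sum_m\hat w_mV^\pi_{X_m}\ge V(B)$. Apply Theorem \ref{thm:main} with $D_M=0$ and $\delta=1/(2T)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $S\ge8$ and $H\ge4M\log_2S$. For every victim there is an attack with $D_M=0$ and a fixed known reward function such that
\[
\E\,\Reg_T\ge\frac1{8M}\min\Big\{T,\Big(\frac{SAH}{64M}\Big)^{M-1}\Big\}.
\]
\end{theorem}
\begin{proof}
Use four states, \emph{wait}, \emph{idle}, \emph{dead} and \emph{goal}, and a binary tree of depth $j=\lfloor\log_2S\rfloor-2$. The states dead and goal are absorbing, and only goal pays, $1/H$ per step.

An episode starts in wait and begins with $M-1$ rounds of $L=\lfloor H/(2M)\rfloor$ steps. In wait, the victim can stay or enter the tree, which it descends by its own choices. An action at a leaf is a \emph{try}, and leads to idle or dead. The last step of a round overrides these rules: it sends idle to wait and every other non-absorbing state to dead. A try is specified by its time, leaf and action. Since $L\ge2j+4$, each round offers $K=(L-j-2)2^jA\ge SAH/(64M)$ possible tries. Choose one \emph{correct} try in each round uniformly at random.

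The attacker draws $m$ uniformly from $\{0,\dots,M-1\}$ in each episode. Under kernel $m$, the try in round $i$ leads to dead exactly when $i=m$ and it is correct, or $i>m$ and it is wrong. After the last round, one more step sends wait to goal if $m=0$, and to dead otherwise. Reaching goal pays at least $1/2$ in total.

Fix a sequence of tries. By induction, before round $i$ the surviving kernels are all $m\ge i$ and exactly one $m<i$. A correct try removes kernel $i$, and a wrong try removes the survivor below $i$. So every try removes exactly one kernel, and kernel $0$ survives only if all tries are correct. The all-correct sequence has value at least $1/(2M)$. Every other sequence has value zero, and its trajectory law does not depend on which tries are correct.

The victim therefore chooses the all-correct sequence within $T_0=\min\{T,K^{M-1}/2\}$ episodes with probability at most $1/2$. Its expected regret against that sequence is at least $T_0/(4M)$ in these episodes, and is nonnegative afterwards. Some choice of correct tries attains this average.
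\end{proof}

In the range of Theorem \ref{thm:lower}, with $SAH\ge(64M)^2$, the number of episodes needed to bring the average regret against $M$ kernels below $1/(8M)$ is thus $(SAH)^{\Theta(M)}$.

\section{Auditing an unknown attack}\label{sec:audit}
We call a quantity \emph{moderate} if it is at most $(nM)^{O(M)}\log^{O(1)}(2T)$. We write $a\lesssim b$ if $a$ is at most $b$ times a moderate factor that depends only on $n,M,T$.

We use two elementary facts. First, every finite subset of $\R^M$ contains a \emph{spanner}: at most $M$ vectors that express all the others with coefficients in $[-1,1]$. Indeed, take a basis of maximal volume and apply Cramer's rule \cite{ak}. Second, call $z$ \emph{new} for a list $z_1,\dots,z_K$ if $z^\top\Sigma^{-1}z>1$, where $\Sigma=I+\sum_jz_jz_j^\top$.

\begin{lemma}\label{lem:new}
Consider vectors in $\R^q$ with entries in $[-\zeta,\zeta]$, where $\zeta\ge2$. A list in which each vector is new for its predecessors has length $O(q\log(q\zeta))$. If $z$ is not new for $z_1,\dots,z_K$, then for every $y$,
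\[
|\ip{z,y}|\le\sqrt{y^\top\Sigma y}\le\|y\|_2+\sqrt K\max_j|\ip{z_j,y}|.
\]
\end{lemma}
\begin{proof}
Each new vector at least doubles $\det\Sigma$. Bounding the determinant by the trace gives $2^K\le(1+K\zeta^2)^q$. The second claim is the Cauchy--Schwarz inequality.
\end{proof}

\textbf{Dictionaries and fits.} The defense runs in \emph{epochs} and keeps a tolerance $\tau$, initially $1$. For all nodes $x,v$ it keeps a \emph{dictionary} $\Gamma_{xv}$ of plans at $x$, initially one arbitrary plan. Dictionaries with $x\ge v$ never change.

For $x<v$, the list $\C_{xv}$ of \emph{candidates} consists of $\Gamma_{xv}$ and all plans at $x$ whose continuation along each edge $(x,y)$ of the move lies in $\Gamma_{yv}$. A candidate carries its pair $(x,v)$ with it. We pad vectors indexed by $\Gamma_{xv}$ with zeros to index them by $\C_{xv}$. Each pair $x<v$ also has a list of \emph{records} in $\R^{\C_{xv}}$, initially empty. At the start of an epoch, the victim solves the following linear programs for each pair $x<v$.
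\begin{itemize}
\item[(F1)] For each $\gamma\in\C_{xv}$, find $c_\gamma\in\R^{\Gamma_{xv}}$ with entries summing to $1$, with $\|c_\gamma\|_1\le1+1/n$, and with $|z(\gamma)-\ip{z,c_\gamma}|\le6M\tau$ for every record $z$.
\item[(F2)] Find a distribution $\psi_{xv}$ on $\Gamma_{xv}$ and, for each $\gamma\in\Gamma_{xv}$, a vector $c'_\gamma\in\R^{\Gamma_{xv}}$ with $|c'_\gamma|\le M\psi_{xv}$ entrywise and $|z(\gamma)-\ip{z,c'_\gamma}|\le6M\tau$ for every record $z$.
\end{itemize}
If (F1) is infeasible, the victim appends one offending $\gamma$ to its dictionary and erases all records. Every program is then feasible. The victim declares a \emph{failure} if (F2) is infeasible or a dictionary grows longer than
\[
N=(8nM)^M\lceil1+M\log_2(2MT)\rceil .
\]
After any failure, it doubles $\tau$, resets all dictionaries and records, and starts a new epoch. The true errors of the fitted relations are the vectors
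\[
\Delta_\gamma=\alpha^v(\gamma)-\sum_{\gamma'}c_\gamma(\gamma')\alpha^v(\gamma'),\qquad
\Delta'_\gamma=\alpha^v(\gamma)-\sum_{\gamma'}c'_\gamma(\gamma')\alpha^v(\gamma').
\]

\textbf{Features.} The fits assign to every plan $\pi$ at $x$ a vector $c^v(\pi)\in\R^{\Gamma_{xv}}$ with entries summing to $1$. For $x\ge v$ it is $(1)$. For $x<v$, let $E$ be the move of $\pi$. Let $\kappa^v(\pi)$ be a signed measure on the candidates with move $E$ whose marginals are the vectors $c^v(\pi_e)$, $e\in E$.

If $|E|\le1$ there is nothing to choose. If $|E|=2$, let $1+2\beta$ be the larger $\ell_1$ norm of the two vectors. Write each as $(1+\beta)p_i-\beta q_i$ with distributions $p_i,q_i$, and take $\kappa^v(\pi)=(1+\beta)\,p_1\otimes p_2-\beta\, q_1\otimes q_2$. Its norm is at most $1+2\beta$. Now put
\[
c^v(\pi)=\sum_{\gamma\in\C_{xv}}\kappa^v(\pi)(\gamma)\,c_\gamma .
\]
The norms grow by a factor of at most $1+1/n$ per node, so $\|c^v(\pi)\|_1\le3$ and $\|\kappa^v(\pi)\|_1\le3$.

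Let $\err^v(\pi)=\alpha^v(\pi)-\sum_\gamma c^v(\pi)(\gamma)\alpha^v(\gamma)$. It vanishes for $x\ge v$. For $x<v$, the marginal property gives $\err^v(\pi)=\sum_{e\in E}k_e\err^v(\pi_e)+\sum_\gamma\kappa^v(\pi)(\gamma)\Delta_\gamma$. Unrolling this recursion,
\begin{equation}\label{eq:err}
\err^v(\pi)=\sum_{y<v}\ \sum_{\gamma\in\C_{yv}}\ \sum_{P\in\pi[y]}\kappa^v(\pi_P)(\gamma)\,k_P\,\Delta_\gamma .
\end{equation}
For a plan at the root, let $c(\pi)=(c^v(\pi))_{v>1}\in\R^d$. Then $d\le nN$ and $\|c(\pi)\|_2\le R:=3n$. We extend $c$ linearly to distributions over plans.

\textbf{Experiments.} Before tossing any coin in episode $t$, the algorithm of Section \ref{sec:defense} fixes a distribution $\nu_t$ over plans at the root and a vector $\omega_t\in[-1,1]^d$. It also splits each epoch into moderately many \emph{stages}. It audits its fits with two kinds of \emph{roll-in} to a node $x$.

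A \emph{probe} $p$ is a chain of at most $2M$ links from the root to $x$. A link is an edge, or a \emph{jump} $(u,y)$ with $u<y$. To execute an edge, the victim chooses it or checks that chance has chosen it. To execute a jump, it draws a plan from $\psi_{uy}$ and follows it until it reaches $y$. The probe succeeds, with weight $1$, if all its links do. A jump has success probabilities
\[
q_{uy}=\sum_\gamma\psi_{uy}(\gamma)\,\alpha^y(\gamma).
\]
The success probabilities $k_p$ of the probe are the product of the vectors $k_e$ and $q_{uy}$ of its links.

A \emph{self roll-in} is indexed by $\gamma\in\C_{xv}$. The victim draws $\pi\sim\nu_t$ and follows it. If it reaches $x$ along $P$, the roll-in succeeds with weight $\kappa^v(\pi_P)(\gamma)$. The expected weights under the codewords form the vector
\[
k_{\gamma,t}=\E_{\pi\sim\nu_t}\sum_{P\in\pi[x]}\kappa^v(\pi_P)(\gamma)\,k_P\in[-3,3]^M .
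\]

An \emph{experiment} is a roll-in to $x$ followed by a candidate $\gamma'\in\C_{xv}$. Its outcome is the weight of the roll-in if the roll-in succeeds and $v$ is then reached, and zero otherwise. There are at most $(n+3)^{2M}$ probes and at most $3N^2$ candidates per pair. So the number of experiments is at most a moderate number $Q$. In every episode, each experiment is the one run with probability $T^{-1/3}/Q$. Its \emph{reading} is $QT^{1/3}$ times its outcome if it is run, and zero otherwise.

\textbf{Statistics.} Fix a pair $x<v$ and a roll-in, and let $o_t\in\R^{\C_{xv}}$ collect the readings in episode $t$. A \emph{statistic} is a sum $z=\sum_t\phi_to_t$ over the epoch so far, with multipliers $\phi_t\in[-1,1]$. The victim monitors the statistics with
\begin{itemize}
\item[(a)] a probe, and $\phi_t=1$;
\item[(b)] any roll-in, and $\phi_t=r_t(v)$;
\item[(c)] a probe, and $\phi_t=\omega_{t,i}\,r_t(v)$ on one stage and zero elsewhere, for some $i\le d$.
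\end{itemize}
These can be computed, since $o_t\ne0$ only if $v$ was visited and $r_t(v)$ was observed. As soon as a monitored statistic is new for the records of its pair, it is appended to them and the epoch ends.

\begin{lemma}\label{lem:conc}
There is $\sigma$ with $1\le\sigma\lesssim T^{2/3}\log(2/\delta)+D_M$ such that the following holds with probability at least $1-\delta$. At most $\sigma$ experiments are run. At all times, every monitored statistic, and every statistic with $\phi_t=c(\nu_t)_i\,r_t(v)/3$, satisfies
\begin{equation}\label{eq:acc}
|z(\gamma')-\ip{b,\alpha^v(\gamma')}|\le\sigma\quad\text{for all }\gamma'\in\C_{xv}.
\end{equation}
Here $b(m)=\sum_{t:\,m_t=m}\phi_tk_t(m)$, where $k_t$ is $k_p$ or $k_{\gamma,t}$ according to the roll-in. In particular, $\|b\|_1\le3T$.
\end{lemma}
\begin{proof}
Freedman's inequality \cite{freedman} says that a martingale with increments bounded by $B$ and total conditional variance at most $W$ stays within $O(\sqrt{W\ell}+B\ell)$ of its start with probability at least $1-2e^{-\ell}$.

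Condition on the past and on $(Y_t,r_t)$. Then $\phi_t$ is fixed, and a reading is bounded by $3QT^{1/3}$ and has variance at most $9QT^{1/3}$. Take a union bound over the starting times of epochs and stages, the experiments and the multipliers. Every coordinate of every statistic is then within $O(QT^{2/3}\log(nNQT/\delta))$ of the sum of its conditional means. The number of experiments run obeys the same bound.

This event does not involve the codewords. Replacing $Y_t$ by $X_{m_t}$ changes a conditional mean by at most $6\,\dist(Y_t,X_{m_t})$. By the Markov property, the mean becomes $\phi_tk_t(m_t)\alpha^v(\gamma')(m_t)$.
\end{proof}

From now on we work on this event, and we put $\bar\sigma=\max\{\sigma,\tau\}$.

\begin{lemma}\label{lem:epochs}
Each value of $\tau$ is used for moderately many epochs. If $\tau\ge\sigma$, the fits cause no failure.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:new}, every list of records has moderate length. The records are erased at most $n^2N$ times before a failure. This proves the first claim.

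Let $\tau\ge\sigma$. For (F2), let $\psi_{xv}$ be uniform on a nonempty spanner of $\{\alpha^v(\gamma):\gamma\in\Gamma_{xv}\}$, and let $c'_\gamma$ be the exact coefficients. By \eqref{eq:acc}, every record is fitted to within $(M+1)\sigma$.

It remains to bound the length of $\Gamma_{xv}$. Let $\alpha_1,\alpha_2,\dots$ be the vectors $\alpha^v(\gamma)$ of its plans, in order. Put
\[
K_j=\mathrm{conv}(\alpha_1,\dots,\alpha_j),\qquad L_j=K_j-K_j+[-1/T,1/T]^M .
\]
We claim that $\alpha_j-\alpha_i\notin\frac1{2n}L_{j-1}$ for $i<j$. Otherwise $\alpha_j$ is within $1/T$, in each coordinate, of a combination of earlier vectors whose coefficients sum to $1$ and have norm at most $1+1/n$. By \eqref{eq:acc}, these coefficients fit every record to within $3\sigma+3\le6M\tau$. So the $j$th plan would not have been appended.

Let $\det_j$ be the largest absolute determinant of $M$ vectors of $L_j$. It is nondecreasing and lies in $[T^{-M},(2M)^M]$. Split the indices into at most $1+M\log_2(2MT)$ intervals, in each of which it grows by a factor of at most $2$. In an interval that starts at $j_0$, use a basis attaining $\det_{j_0}$. By Cramer's rule, each $\alpha_j-\alpha_1$ has coordinates in $[-2,2]$. No two of these points lie in one cell of side $1/(2nM)$, since their difference would belong to $\frac1{2n}L_{j_0}$. So each interval has at most $(8nM)^M$ indices, and $|\Gamma_{xv}|\le N$.
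\end{proof}

Suppose that the current epoch has not ended, so that no monitored statistic is new. Apply Lemma \ref{lem:new} with $y$ equal to the indicator of $\gamma$ minus $c_\gamma$ or $c'_\gamma$. Together with \eqref{eq:acc}, this gives a number $0<\eta\lesssim\bar\sigma$ such that
\begin{equation}\label{eq:audit}
|\ip{b,\Delta_\gamma}|\le\eta\quad(\gamma\in\C_{xv}),\qquad|\ip{b,\Delta'_\gamma}|\le\eta\quad(\gamma\in\Gamma_{xv})
\end{equation}
for the vector $b$ of every monitored statistic of the pair $(x,v)$.

\section{Short probes control every policy}\label{sec:span}
Let $w(m)$ be the number of episodes so far in the epoch with $m_t=m$. The statistics of type (a) give \eqref{eq:audit} for $b=wk_p$. We now pass from the moderately many probes to all history-dependent policies.

\textbf{Definition:} (Visible size) For a node $x$ and $a\in\R^M$, let
\[
\|a\|_{[x]}=\max_\pi\sum_{P\in\pi[x]}|\ip{wk_P,a}|,
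\]
where $\pi$ ranges over the plans at the root.

This is a seminorm. For a probe $p$ ending at $x$, a plan $\gamma$ at $x$ and scalars $|s_P|\le1$, it satisfies
\begin{equation}\label{eq:semi}
|\ip{wk_p,a}|\le\|a\|_{[x]},\qquad
\Big\|\sum_{P\in\gamma[y]}s_Pk_Pa\Big\|_{[x]}\le\|a\|_{[y]} .
\end{equation}
For the first inequality, fix the plans drawn by the probe. For the second, consider the plan that follows $\pi$ and switches to $\gamma$ on reaching $x$.

\begin{theorem}\label{thm:span}
Suppose that \eqref{eq:audit} holds with $b=wk_p$ for all $x<v$ and all probes $p$ ending at $x$. Then for every node $x^*$ and every $a\in\R^M$,
\[
\|a\|_{[x^*]}\le(64Mn^2)^M\Big(\max_{p\text{ ends at }x^*}|\ip{wk_p,a}|+\eta\|a\|_\infty\Big).
\]
\end{theorem}

Along a path, we will repeatedly subtract the largest possible multiple of a jump. Each remainder is nonnegative and has lost a codeword, which allows an induction. The audited relations keep the multiples from adding up.

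\begin{proof}
Let $W$ denote the expression in the large parentheses. Let $\B_i(x)$ be the convex hull of the vectors $\pm wk_p$, where $p$ ends at $x$ and has at most $i$ links.

\emph{Step 1: consequences of the audit.} For $b\ge0$, put $F_{xv}(b)=\max_{\gamma\in\Gamma_{xv}}\ip{b,\alpha^v(\gamma)}$. This function is nonnegative, monotone and positively homogeneous, and $F_{vv}(b)=\|b\|_1$. Let $x<v$ and $0\le b\in\B_{2M}(x)$. By convexity, $b$ satisfies \eqref{eq:audit}. Hence, for every move $E$ at $x$,
\begin{equation}\label{eq:bell}
\sum_{e=(x,y)\in E}F_{yv}(bk_e)\le(1+1/n)F_{xv}(b)+\eta,\qquad F_{xv}(b)\le M\ip{b,q_{xv}}+\eta .
\end{equation}
Indeed, the sum on the left equals $\ip{b,\alpha^v(\gamma)}$ for a candidate $\gamma$, and $\|c_\gamma\|_1\le1+1/n$. The second inequality follows from $|c'_\gamma|\le M\psi_{xv}$.

\emph{Step 2: the induction.} We prove the following for $j=0,\dots,M$. If $0\le b\in\B_{2(M-j)}(u)$ has at most $j$ nonzero coordinates and $\pi$ is a plan at $u$, then
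\begin{equation}\label{eq:ind}
\sum_{P\in\pi[x^*]}|\ip{bk_P,a}|\le(64Mn^2)^jW .
\end{equation}
The theorem is the case $j=M$, $u=1$, $b=w$. The cases $j=0$ and $u>x^*$ are trivial.

Let $j\ge1$. Put $b_u=b$, and $b_y=bq_{uy}$ for $y>u$. Then $0\le b_y\in\B_{2(M-j)+1}(y)$. Call $y>u$ \emph{heavy} if $\|b_y\|_1>12n\eta$, and \emph{light} otherwise. Consider an edge $e=(x,y)$ with $x\ge u$. If $y$ is heavy, let $\mu_e$ be the largest number with $b_xk_e\ge\mu_eb_y$. If $y$ is light, let $\mu_e=0$. In both cases put
\[
b_e=b_xk_e-\mu_eb_y\ge0 .
\]
If $y$ is heavy, the support of $b_e$ is a proper subset of that of $b$, and $b_e/(1+\mu_e)\in\B_{2(M-j+1)}(y)$. So the induction hypothesis applies to $b_e/(1+\mu_e)$.

Write $\mu_P=\prod_{e\in P}\mu_e$. For a path $P$ from $u$ to $x^*$, telescoping gives
\begin{equation}\label{eq:tele}
bk_P=\mu_Pb_{x^*}+\sum_{P=P'eP''}\mu_{P'}\,b_e\,k_{P''}.
\end{equation}

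\emph{Step 3: the multiples stay bounded.} Let $\lambda_x=\sum_{P\in\pi[x]}\mu_P$. For $e=(x,y)$, let $\lambda_e\le\lambda_x$ be the same sum restricted to the paths $P$ with $Pe\in\pi[y]$. Then $\lambda_u=1$, and $\lambda_y=\sum_{e\text{ into }y}\lambda_e\mu_e$ for $y>u$. For $v>u$, define the inflow
\[
J_v=\sum_{e=(x,v)}\lambda_e\|b_xk_e\|_1\ \ge\ \lambda_v\|b_v\|_1 .
\]

For every $x<v$ and $P\in\pi[x]$, apply the first inequality of \eqref{eq:bell} to $b_x$ and the move of $\pi_P$. Multiply it by $\mu_P(1+1/n)^{-|P|-1}$, and add up. For an edge $e=(x,y)$ with $y<v$, we have $F_{yv}(b_xk_e)\ge\mu_eF_{yv}(b_y)$. So its term on the left is at least the $F$-term of the path $Pe$ on the right, and we cancel the two. The edges into $v$ contribute at least $J_v/3$ on the left. On the right, the only remaining $F$-term is that of the empty path. Using also the second inequality of \eqref{eq:bell}, we obtain
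\[
\frac{J_v}3\le F_{uv}(b)+\eta\sum_{u\le x<v}\lambda_x\le M\|b_v\|_1+\eta+\eta\sum_{u\le x<v}\lambda_x .
\]

Suppose that $\lambda_x\le4M$ for all $x<v$. Then $J_v\le3M\|b_v\|_1+12Mn\eta$. If $v$ is heavy, this gives $\lambda_v\le4M$. If $v$ is light, then $\lambda_v=0$ and $J_v\le48Mn\eta$. By induction on $v$, these bounds hold at all nodes.

\emph{Step 4: summation.} Pair \eqref{eq:tele} with $a$, take absolute values, and sum over $P\in\pi[x^*]$. The first terms contribute at most $\lambda_{x^*}W\le4MW$.

For an edge $e$ into a heavy node, apply the induction hypothesis to each plan $\pi_{P'e}$. There are at most $2n$ edges, so
\[
\sum_e\lambda_e(1+\mu_e)\le2n\cdot4M+n\cdot4M=12Mn .
\]
These edges therefore contribute at most $12Mn(64Mn^2)^{j-1}W$.

For an edge into a light node, use that $\sum_{P''}k_{P''}\le1$ in every coordinate. These edges contribute at most $\sum_{v\text{ light}}J_v\|a\|_\infty\le48Mn^2W$. The three contributions sum to at most $(64Mn^2)^jW$, which proves \eqref{eq:ind}.
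\end{proof}

\section{Planning with unknown kernels}\label{sec:plan}
Define $\hat g_t\in\R^d$ as follows. Its coordinate $(v,\gamma)$, for $\gamma\in\Gamma_{1v}$, is $r_t(v)$ times the reading of the empty probe followed by $\gamma$. The victim uses $\ip{\hat g_t,c(\pi)}$ as its estimate of $V_t(\pi)$. Let $\bar V_t(\pi)=\sum_vr_t(v)\alpha^v(\pi)(m_t)$, so that $|V_t(\pi)-\bar V_t(\pi)|\le\dist(Y_t,X_{m_t})$.

We call weights $\chi_t$ on the past episodes of the epoch \emph{admissible} in two cases. In the first, they all equal $1$. In the second, they vanish on the current stage, and on each finished stage they equal one of the sequences $(\omega_{t,i})_t$ times a scalar in $[-1,1]$.

\begin{theorem}\label{thm:plan}
There are a moderate $\Lambda\ge2R$ and a procedure \textsc{Plan} with the following properties. Suppose that the epoch has not ended. Let $\chi$ be admissible and let $g=\sum_t\chi_t\hat g_t$.
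\begin{itemize}
\item[(i)] Every plan $\pi$ at the root satisfies $|\ip{g,c(\pi)}-\sum_t\chi_t\bar V_t(\pi)|\le\Lambda\bar\sigma$.
\item[(ii)] \textsc{Plan}$(\chi)$ returns a plan that maximizes $\ip{g,c(\pi)}$ to within $\Lambda\bar\sigma$.
\item[(iii)] If $\tau\ge\sigma$, it takes time $(nMT)^{O(M)}$.
\end{itemize}
\end{theorem}
\begin{proof}
For a probe $p$ ending at $x$ and a node $v>x$, let $z_{pv}$ be the statistic with multipliers $\chi_tr_t(v)$. The \emph{profile} of a plan $\pi$ at $x$ is the computable list of numbers
\[
f_p(\pi)=\sum_{v>x}\ip{z_{pv},c^v(\pi)},
\]
indexed by the probes that end at $x$. At the root, it is the single number $\ip{g,c(\pi)}$.

\emph{Profiles are nearly $M$-dimensional.} Let $\bar r^v(m)$ be the average of $\chi_tr_t(v)$ over the episodes of the epoch with $m_t=m$, or zero if there are none. Put
\[
a(\pi)=\sum_{v>x}\bar r^v\alpha^v(\pi)\in[-1,1]^M .
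\]
Each $z_{pv}$ is a combination of moderately many monitored statistics, with coefficients in $[-1,1]$. So \eqref{eq:acc} and \eqref{eq:audit} hold for it up to a moderate factor, with $b=wk_p\bar r^v$. Theorem \ref{thm:span}, applied to the vector $\bar r^v\Delta_\gamma$, gives $\|\bar r^v\Delta_\gamma\|_{[y]}\lesssim\bar\sigma$ for all $\gamma\in\C_{yv}$. By \eqref{eq:err} and \eqref{eq:semi}, every plan $\pi$ at $x$ then satisfies $|\ip{wk_p,\bar r^v\err^v(\pi)}|\lesssim\bar\sigma$. Hence there is a moderate $\Lambda_0\ge1$ with
\begin{equation}\label{eq:profile}
|f_p(\pi)-\ip{wk_p,a(\pi)}|\le\Lambda_0\bar\sigma .
\end{equation}
At the root, $\ip{w,a(\pi)}=\sum_t\chi_t\bar V_t(\pi)$, which proves (i).

\emph{The procedure.} For $x=n,\dots,1$, form all plans at $x$ whose continuation along each edge $(x,y)$ of the move lies in $\Pi_y$. Greedily select a maximal subset $\Pi_x$ of them whose profiles are pairwise more than $3\Lambda_0\tau$ apart in the maximum norm. Return the plan in $\Pi_1$ with the largest profile. A plan is stored as pointers to its continuations, together with its vectors $\kappa^v$ and $c^v$.

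If $\tau\ge\sigma$, then \eqref{eq:profile} shows that the vectors $a(\pi)$, $\pi\in\Pi_x$, are pairwise more than $1/T$ apart in the maximum norm. So $|\Pi_x|\le(2T+1)^M$, which proves (iii).

\emph{Near-optimality.} We round every plan $\pi$ at $x$ to a plan $\overline\pi\in\Pi_x$ recursively. Let $\widetilde\pi$ have the move of $\pi$ and the continuations $\overline{\pi_e}$. Let $\overline\pi\in\Pi_x$ have a profile within $3\Lambda_0\tau$ of that of $\widetilde\pi$. Put $\xi(\pi)=a(\widetilde\pi)-a(\overline\pi)$. By \eqref{eq:profile} and Theorem \ref{thm:span}, $\|\xi(\pi)\|_{[x]}\lesssim\bar\sigma$.

Since $a(\pi)=\sum_{e=(x,y)\in E}k_e(\bar r^y+a(\pi_e))$, we have
\[
a(\pi)-a(\overline\pi)=\xi(\pi)+\sum_{e\in E}k_e\big(a(\pi_e)-a(\overline{\pi_e})\big).
\]
For a plan at the root, this unrolls to
\[
\ip{w,a(\pi)-a(\overline\pi)}=\sum_x\sum_{P\in\pi[x]}\ip{wk_P,\xi(\pi_P)} .
\]
For each $x$, expand the vectors $\xi(\pi_P)$ in a spanner chosen among them. The inner sum is at most the sum of the seminorms $\|\cdot\|_{[x]}$ of the at most $M$ spanner vectors. So the whole expression is $\lesssim\bar\sigma$. Together with \eqref{eq:profile} at the root, this proves (ii).
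\end{proof}

\section{The defense and its regret}\label{sec:defense}
The victim now faces online linear optimization over the features $c(\pi)$, with gains $\hat g_t$. Its planner is reliable only in directions that are admissible combinations of past gains. Algorithm \ref{alg:defense} therefore runs gradient ascent on a virtual point $\theta$ and matches $\theta$ with a real policy only along a list of such \emph{directions}. The list is enlarged when the mismatch starts to affect the gains.

In the algorithm, $Z$ is the matrix whose rows are the directions, and $U$ is any square matrix with $U^\top U=I+Z^\top Z$. We put $\epsilon=\Lambda\tau$ and write $\mathrm{proj}$ for the Euclidean projection onto the ball of radius $R$. Sums over $s$ run over the earlier episodes of the epoch. The victim also declares a failure if lines \ref{ln:check}--\ref{ln:end} use more than $(nMT)^{c_0M}$ operations in one episode, where $c_0$ is a large enough constant.

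\begin{algorithm}[ht]
\caption{One epoch of the defense}\label{alg:defense}
\begin{algorithmic}[1]
\State Solve (F1) and (F2). Set $\theta\gets0$ and $\nu\gets$ any plan. Empty the list of directions.
\For{each episode $t$}
\State $\pi^\circ\gets\textsc{Plan}(1)$ \label{ln:check}
\State Declare a failure if $\sum_s\ip{\hat g_s,c(\pi^\circ)-\theta_s}>R^2T^{2/3}+T^{-2/3}\sum_s\|\hat g_s\|_2^2$. \label{ln:test}
\While{$\|Z(\theta-c(\nu))\|_2>4\epsilon$}
\State Let $u$ be the unit vector along $Z(\theta-c(\nu))$, and let $g=Z^\top u$.
\State $\pi\gets\textsc{Plan}(\chi)$, where $\chi$ are the weights that define $g$.
\If{$\ip{g,\theta-c(\pi)}>2\epsilon$}
\State Project $\theta$ onto $\{\theta':\ip{g,\theta'-c(\pi)}\le\epsilon\}$, then set $\theta\gets\mathrm{proj}(\theta)$.
\Else
\State Replace $\nu$ by the mixture of $\nu$ and $\pi$ that minimizes $\|Z(\theta-c(\nu))\|_2$.
\EndIf
\EndWhile \label{ln:end}
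\State $\theta_t\gets\theta$, \ $\nu_t\gets\nu$, \ $\omega_t\gets U(\theta_t-c(\nu_t))/(5\epsilon)$.
\State Run each experiment with probability $T^{-1/3}/Q$, and otherwise a plan drawn from $\nu_t$.
\State $\theta\gets\mathrm{proj}(\theta+T^{-2/3}\hat g_t)$
\State If a monitored statistic is new, record it and end the epoch.
\State For $i\le d$, let $G_i=\sum_{t'}\omega_{t',i}\,\hat g_{t'}$, summed over the current stage.
\State If some $G_i$ is new for the directions, append one such $G_i$ and start a new stage.
\EndFor
\end{algorithmic}
\end{algorithm}

We check the properties assumed earlier. When the while loop ends, $\|U(\theta_t-c(\nu_t))\|_2\le2R+4\epsilon\le5\epsilon$, so $\omega_t\in[-1,1]^d$. By Lemma \ref{lem:new}, the number of stages in an epoch has a moderate bound that does not depend on $\Lambda$. Each finished stage supplies one row of $Z$, so the weights that define $Z^\top u$ are admissible.

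\begin{lemma}\label{lem:nofail}
If $\tau\ge\sigma$, no failure occurs.
\end{l, lemma}
\begin{proof}
Lemma \ref{lem:epochs} covers the fits. By Theorem \ref{thm:plan}(ii), every halfspace used by the algorithm contains all the features $c(\pi)$. So no projection moves $\theta$ away from any feature $c$, and
\[
\|\theta_{s+1}-c\|_2^2\le\|\theta_s-c\|_2^2-2T^{-2/3}\ip{\hat g_s,c-\theta_s}+T^{-4/3}\|\hat g_s\|_2^2 .
\]
Summing over $s$ shows that the test in line \ref{ln:test} is passed.

For the operation count, let $\zeta\ge1$ bound the operator norm of $Z$. We can take $\zeta\lesssim T^2$. A projection onto a halfspace moves $\theta$ by at least $1/\zeta$, and so lowers its squared distance to a fixed feature by at least $\zeta^{-2}$. This happens at most $(2R\zeta)^2$ times in an episode.

In the other branch, $\ip{u,Z(c(\pi)-c(\nu))}\ge2\epsilon\ge2$. Giving $\pi$ the weight $(2R\zeta)^{-2}$ already lowers $\|Z(\theta-c(\nu))\|_2^2$ by at least $(2R\zeta)^{-2}$. So at most $(2R\zeta)^4$ such steps occur in a row. With Theorem \ref{thm:plan}(iii), the total work is $(nMT)^{O(M)}$.
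\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An epoch that follows a failure has no data and cannot fail before its first episode. The running time therefore follows from the cap on operations and the sizes of the linear programs.

We may assume $\sigma\le T$, since $\Reg_T\le T$. By Lemma \ref{lem:nofail}, $\tau$ never exceeds $2\sigma$. So $\bar\sigma\le2\sigma$, and by Lemma \ref{lem:epochs} there are moderately many epochs in total. It suffices to show that in each epoch the regret against any plan $\pi^*$ is $\lesssim\sigma$.

Drop the last episode of the epoch, which costs at most $1$. All sums below run over the remaining episodes. After them no monitored statistic was new, and the test in line \ref{ln:test} was passed. We write $a\preceq b$ if $a-b\lesssim\sigma$.

\emph{The comparator.} At most $\sigma$ of the vectors $\hat g_t$ are nonzero, and each has norm at most $QT^{1/3}$. So the right side of the test is $\lesssim\sigma$. Theorem \ref{thm:plan}(i) and (ii) give
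\[
\sum_tV_t(\pi^*)\preceq\sum_t\bar V_t(\pi^*)\preceq\sum_t\ip{\hat g_t,c(\pi^*)}\preceq\sum_t\ip{\hat g_t,c(\pi^\circ)}\preceq\sum_t\ip{\hat g_t,\theta_t}.
\]

\emph{The virtual point.} Consider one stage without its last episode. The matrix $U$ is fixed in it, and no $G_i$ is new. Let $u_i$ be the $i$th column of $U^{-1}$, so that $u_i^\top(I+Z^\top Z)u_i=1$. Summing over this stage and using Lemma \ref{lem:new},
\[
\sum\ip{\hat g_t,\theta_t-c(\nu_t)}=5\epsilon\sum_{i\le d}\ip{G_i,u_i}\le5\epsilon d .
\]
The last episode of the stage adds at most $2RQT^{1/3}$. There are moderately many stages, so
\[
\sum_t\ip{\hat g_t,\theta_t}\preceq\sum_t\ip{\hat g_t,c(\nu_t)} .
\]

\emph{The victim's own play.} Apply Lemma \ref{lem:conc} to each of the $d$ coordinates, with the multipliers $c(\nu_t)_i\,r_t(v)/3$. This gives
\[
\sum_t\ip{\hat g_t,c(\nu_t)}\preceq\sum_t\bar V_t(\nu_t)-\sum_t\sum_vr_t(v)\,\E_{\pi\sim\nu_t}\err^v(\pi)(m_t).
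\]
By \eqref{eq:err}, the subtracted term equals
\[
\sum_{x<v}\ \sum_{\gamma\in\C_{xv}}\ \sum_tr_t(v)\,k_{\gamma,t}(m_t)\,\Delta_\gamma(m_t).
\]
Each innermost sum is $\ip{b,\Delta_\gamma}$, where $b$ is the vector of the type (b) statistic of the self roll-in $\gamma$. By \eqref{eq:audit}, its absolute value is at most $\eta$. This holds however the attacker correlates its kernels with the victim's changing policy. Hence
\[
\sum_t\ip{\hat g_t,c(\nu_t)}\preceq\sum_t\bar V_t(\nu_t)\preceq\sum_tV_t(\nu_t)\preceq\sum_tV_t(\pi_t).
\]
The last step holds because $\pi_t$ runs an experiment with probability at most $T^{-1/3}$. Chaining the inequalities and summing over the epochs gives $\Reg_T\lesssim\sigma$. Since $n\le2S^2AH$, the theorem follows.
\end{proof}

\section{Conclusion}
We give a defense against arbitrary adaptive attacks on the transitions and rewards of an episodic MDP. Its regret is governed by how well the attacker's kernels can be quantized. Against $M$ kernels, the victim approaches the reward of a Bayesian agent who knows the attack, and $(SAH)^{\Theta(M)}$ episodes are necessary and sufficient for this. The loss that comes from uncertainty about the current kernel remains, and no other loss does.

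Several questions are not settled here. We do not know whether $T^{2/3}$ can be improved to $\sqrt T$ for $M\ge2$ with a comparable factor in front. We have not shown that the factor multiplying $D_M$ must be exponential in $M$. The defense takes $M$ as an input, and its constants are too large for practical use.

\end{document}
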